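# On the Memory of Infinite-horizon System Level Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kjellqvist and Yu solved the linear-quadratic state-feedback problem with communication delays and localization radius $d$ by a controller with fixed memory. This work asks how far any linear time-invariant controller can reduce that memory when the radius may be stretched to $\sigma d$ and the cost may rise by a constant factor. For fixed $d$, in the worst case over networks with $n$ states and over weights, the required order is $\Theta(n^2)$ for $1\le\sigma<3$, $\Theta(n^{3/2})$ for $3\le\sigma<5$, and $n^{1+\Theta(1/\sigma)}$ for every fixed $\sigma$. It is $\Theta(n\log n/\log\log n)$ when only the delay constraints are kept. On chains and lattices with subsystems of bounded size and fixed $\sigma>1$, the worst case is $\Theta(d)$ states per subsystem as $d$ grows. All upper bounds are attained with no increase in cost.

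## I. INTRODUCTION

A controller for a large network should confine disturbances, respect communication delays, and fit in the memory of its subsystems. System Level Synthesis (SLS) turns the first two requirements into linear constraints on the closed loop [1], [2]. The third is a rank constraint, and much less is known about it.

Most SLS controllers have a finite impulse response (FIR), so their memory grows with the horizon. Yu, Wang and Anderson [3] removed the horizon for localized state feedback. Kjellqvist and Yu [4] extended that solution to $d$-delayed localization, where a response spreads by at most one hop per step and stops after $d$ hops. They present fixed, low memory as an advantage of the approach, and they note that the delays raise the order. For each scalar disturbance, their realization keeps $d+1$ blocks of neighborhood states. On a $\delta$-dimensional lattice this is $\Theta(d^{\delta+1})$ states per subsystem, even after the coordinates that the constraints force to zero are deleted.

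Related work also gives upper bounds. Tseng and Anderson [5] count the storage of several SLS architectures. Lamperski and Lessard [6] solve state-feedback problems with delays and point out that their realization need not be minimal. Decay estimates justify truncated controllers under uniform assumptions on the plant [7], [8]. To our knowledge, the literature does not say what order is necessary when optimality is relaxed and the radius is enlarged by a given factor.

**Contribution.** We take the optimal cost of [4] as the benchmark. A competitor is any stabilizing linear time-invariant (LTI) state-feedback controller that obeys the delays, has radius $\sigma d$, and stays within a factor $c$ of the benchmark. We call $\sigma$ the *stretch*. There are three results.

(1) We construct controllers in which groups of disturbances share one regulator, with no increase in cost. For fixed $d$ and $k$, stretch $\max\{1,4k-5\}$ allows order $O(n^{1+1/k})$ on every network where the benchmark problem is feasible.

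(2) We construct plants on which any stretch below $2k+1$ forces order $\Omega(n^{1+1/k})$, however large $c$ is. The bounds match for $\sigma<5$. For $1<\sigma<3$ and $3<\sigma<5$ they also match in their dependence on $d\le n/6$.

(3) We show that the delays alone force memory. With no limit on the radius, a chain can require $\Omega(d)$ states per subsystem. This order is attained on lattices with bounded subsystems at any fixed stretch above one. On general networks with fixed $d$ and no limit on the radius, the worst-case order is $\Theta(n\log n/\log\log n)$.

The lower bounds use matrices $A,B$ with entries in $\{0,\pm1\}$, but their diagonal weights are badly scaled and depend on $n$ and $c$. For fixed $d$, the examples have growing node degrees and subsystem sizes. Both can be kept bounded in (2) once $d$ is a large enough multiple of $\log n$, where the bound reads $\Omega(n(n/d)^{1/k})$. For fixed $\sigma\ge5$ we do not determine the exact exponent.

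Several ingredients come from elsewhere. Compensators built from direct sums of controlled-invariant subspaces go back to Morse and Wonham [9], and [6] merges disturbances whose information sets coincide. Our grouping adapts the region growing of Awerbuch and Peleg [10]. The trade-off resembles that between space and stretch for distance oracles [11], where lower bounds come from graphs of large girth. For (2) we use Elias's product of parity checks [12] instead, so no girth conjecture is needed.

**Paper Structure.** Section II defines the memory problem. Section III derives the low-order controller. Sections IV and V give the lower bounds caused by localization and by delay. Section VI combines them.

**Notation.** Bold symbols are transfer matrices, $\mathbf G=\sum_\tau z^{-\tau}G[\tau]$, and $G(j,i)$ is a matrix entry. We write $\deg\mathbf G$ for the McMillan degree and $x^+$ for $x(t+1)$. The space $\frac1z\mathbb R\mathcal H_\infty$ consists of the stable, strictly proper, real rational matrices. The indicator of $i=j$ is $\mathbb 1_{i=j}$.

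## II. PRELIMINARIES

The plant is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\mathbb R^n, \tag{1}$$
where $w$ is white noise with diagonal covariance $W\succ0$. Rescaling the states gives the normalization $W=I$ used for state feedback in [4].

The subsystems are the nodes of an undirected graph. Each scalar state and input is placed at a node, and each node holds at least one state. The matrices $A$ and $B$ couple only variables at equal or adjacent nodes. The distance between two variables is the graph distance between their nodes. We write $\mathcal N^d(\mathcal I)$ for the set of states within distance $d$ of a set of states $\mathcal I$.

A controller is an LTI system $\xi^+=A_K\xi+B_Kx$, $u=C_K\xi+D_Kx$. Its *order* is $\dim\xi$. It is *stabilizing* if the closed-loop state matrix is Schur stable. Our measure of memory is the order; messages in transit are not counted separately.

### A. System Level Synthesis

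Let $\mathbf\Phi=[\mathbf\Phi_x;\mathbf\Phi_u]$ be the closed-loop map (CLM) from $w$ to $(x,u)$.

**Theorem 1** ([1]). A map $\mathbf\Phi\in\frac1z\mathbb R\mathcal H_\infty$ is the CLM of a stabilizing controller if and only if
$$\Phi_x[1]=I,\qquad \Phi_x[\tau+1]=A\Phi_x[\tau]+B\Phi_u[\tau]\quad(\tau\ge1). \tag{2}$$

Standard realization theory [14] relates the order of the controller to the CLM.

**Lemma 1.** The least order of a stabilizing controller with a given achievable CLM $\mathbf\Phi$ is $\deg\mathbf\Phi-n$.

*Proof.* The closed loop realizes $\mathbf\Phi$ with $n+\dim\xi$ states, which gives the lower bound.

Conversely, let $\zeta^+=F\zeta+Gw$, $x=C_x\zeta$, $u=C_u\zeta$ be a minimal realization, so $F$ is Schur stable. By (2) and controllability,
$$C_xG=I,\qquad C_xF=AC_x+BC_u. \tag{3}$$
Choose $E$ of full row rank with $\ker E=\operatorname{range}G$. Then $(x,\xi)=(C_x\zeta,E\zeta)$ is an invertible change of coordinates. In these coordinates $x$ obeys (1), while $\xi^+=EF\zeta$ and $u=C_u\zeta$ are linear functions of $(x,\xi)$. This is the required controller. ∎

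### B. System-level Constraints (SLCs)

**Definition 1** (Delayed localization SLC). For $1\le D\le\infty$, we write $\mathbf\Phi\in\mathcal S_D$ if
$$\Phi[\tau](j,i)=0\quad\text{whenever}\quad \operatorname{dist}(j,i)>\min\{\tau,D\}.$$
For an integer $d\ge1$, the plant is *$d$-localizable* if some stabilizing controller has its CLM in $\mathcal S_d$.

The class $\mathcal S_\infty$ imposes only the delays.

In [4] the graph is exactly the support of $A$. Our examples can be put in that form by adding two states $\pi_v,\pi_v'$ to each node $v$. The state $\pi_v$ is driven only by noise, and $\pi'_v$ is driven by the sum of $\pi$ over $v$ and its neighbors. This at most triples $n$. If the new states are given the small weights used below, the proofs are unchanged.

### C. The Memory Problem

For $Q,R\succ0$, let
$$J(\mathbf\Phi)=\big\|\operatorname{diag}(Q^{1/2},R^{1/2})\,\mathbf\Phi\,W^{1/2}\big\|_{\mathcal H_2}^2 .$$
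Let $J_d$ be the infimum of $J$ over achievable CLMs in $\mathcal S_d$. This is the state-feedback problem of [4].

**Definition 2.** Let $D\ge d$ and $c\ge1$. A controller is *$(D,c)$-admissible* if it is stabilizing, $\mathbf\Phi\in\mathcal S_D$, and $J(\mathbf\Phi)\le cJ_d$. We denote by $M(n,d,D,c)$ the least number such that every $d$-localizable plant with at most $n$ states has a $(D,c)$-admissible controller of at most that order.

The function $M$ is nonincreasing in $D$ and in $c$. We prove upper bounds for $c=1$ and lower bounds for every $c$.

## III. A LOW-ORDER SOLUTION TO STATE-FEEDBACK SLS

The controller stores each disturbance as a scalar until the delays no longer restrict it. It then passes the resulting state to a regulator shared with nearby disturbances.

### A. Derivation of the Controller

Let the plant be $d$-localizable. For each state $i$, let $(\varphi_x^i,\varphi_u^i)$ be the cheapest square-summable solution of the $i$th column of (2) that obeys $\mathcal S_d$. It exists as the point of least norm in a nonempty closed affine set. Since $W$ is diagonal, these columns together cost at most $J_d$.

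Fix an integer $D\ge d$ and a partition of the states into groups $\mathcal I_\alpha$ of diameter at most $D-d$. Let $\Omega_\alpha$ be the set of nodes within distance $d$ of $\mathcal I_\alpha$. Every node of $\Omega_\alpha$ is within distance $D$ of every member of $\mathcal I_\alpha$.

The square-summable trajectories of $x^+=Ax+Bu$ supported in $\Omega_\alpha$ form a Hilbert space, with the quadratic cost as squared norm. Their initial states form a subspace $\mathcal V_\alpha$ of dimension at most $|\mathcal N^d(\mathcal I_\alpha)|$.

The cheapest trajectory from $x_0\in\mathcal V_\alpha$ is the unique one orthogonal to all trajectories that start at zero. It therefore depends linearly on $x_0$, and each of its tails is again a cheapest trajectory. Hence it is generated by a linear law $u=K_\alpha x$. The map $F_\alpha=(A+BK_\alpha)|_{\mathcal V_\alpha}$ sends $\mathcal V_\alpha$ into itself, and it is Schur stable because all its orbits are square summable.

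For $i\in\mathcal I_\alpha$, the tail of column $i$ is supported in $\Omega_\alpha$, so $\varphi_x^i[D]\in\mathcal V_\alpha$. We replace the tail from $\tau=D$ onward by the cheapest trajectory in $\Omega_\alpha$. The new CLM is realized by
$$\begin{aligned}
\chi_\alpha(t)&=F_\alpha\chi_\alpha(t-1)+\sum_{i\in\mathcal I_\alpha}\varphi_x^i[D]\,w_i(t-D),\\
\begin{bmatrix}x(t)\\u(t)\end{bmatrix}&=\sum_{i}\sum_{\tau=1}^{D-1}\begin{bmatrix}\varphi_x^i[\tau]\\ \varphi_u^i[\tau]\end{bmatrix}w_i(t-\tau)+\sum_\alpha\begin{bmatrix}I\\K_\alpha\end{bmatrix}\chi_\alpha(t),
\end{aligned}\tag{4}$$
where $\chi_\alpha(t)\in\mathcal V_\alpha$.

**Theorem 2.** For a $d$-localizable plant and any such partition, there is a $(D,1)$-admissible controller of order at most
$$n(D-2)+\sum_\alpha|\mathcal N^d(\mathcal I_\alpha)|. \tag{5}$$

*Proof.* Each new column satisfies (2) and costs no more than the old one. It obeys $\mathcal S_d$ for $\tau<D$, and it has radius at most $D$ for $\tau\ge D$. So it obeys $\mathcal S_D$. The realization (4) is stable, and its state consists of $w(t-1),\dots,w(t-D+1)$ and the $\chi_\alpha(t)$. Lemma 1 gives (5). ∎

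With $D=d$ and singleton groups, this is an exactly optimal controller. Thus the factor $d+1$ in the realization of [4] can always be replaced by an additive term $nd$.

The coordinate change in Lemma 1 need not be local. The usual SLS implementation avoids it at the price of $n$ more states. With $(F,G,C_x,C_u)$ denoting the realization (4), set
$$\zeta=\eta+G(x-C_x\eta),\qquad \eta^+=F\zeta,\qquad u=C_u\zeta .$$
The identities (3) hold for (4). They give $x=C_x\zeta$ and $\zeta^+=F\zeta+Gw$, so the loop is stable. If $\chi_\alpha$ is kept at any member of $\mathcal I_\alpha$, every exchanged signal travels at most $D$ hops.

### B. Choice of the Groups

For integers $k\ge1$, put $\sigma_k=\max\{1,4k-5\}$.

**Lemma 2.** Let the $n$ states be partitioned into $\mu$ cells of diameter at most $\gamma$. The cells can be merged into groups of diameter at most $(\sigma_k-1)d+2k\gamma$ with
$$\sum_\alpha|\mathcal N^d(\mathcal I_\alpha)|\le2n\mu^{1/k}.$$

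*Proof.* For $k=1$, keep the cells. Let $k\ge2$ and $\Delta=\mu^{1/k}$. Say that a cell *covers* the states within distance $d$ of it.

Repeat the following step while some state $a$ is covered by at least $\Delta$ unassigned cells. Put $Y_0=\{a\}$. Let $\mathcal C_j$ be the set of unassigned cells that cover a state of $Y_{j-1}$, and let $Y_j$ be the set of states they cover. Stop at the first $j\ge1$ with
$$|Y_j|\le\Delta\max\Big\{\frac n\mu|\mathcal C_j|,\ |Y_{j-1}|\Big\}. \tag{6}$$
Assign the cells of $\mathcal C_j$ to a new group, and call $Y_{j-1}$ its *core*.

If (6) failed for $j=1,\dots,k-1$, we would have $|Y_1|>\Delta^2n/\mu$ and then $|Y_{k-1}|>\Delta^kn/\mu=n$. So the step stops with $j\le k-1$. By induction, every state in a cell of $\mathcal C_j$ is within $(2j-1)d+j\gamma$ of $a$. This gives the diameter bound. When no step is possible, make each remaining cell a group.

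Each state of a core is covered by an unassigned cell before its step and by none afterwards. The cores are therefore disjoint, and the remaining cells cover no core state. Let the cores contain $n'$ states in total. By (6), the groups formed in the steps contribute at most $\Delta(n+n')$ to the sum. The remaining cells contribute at most $\Delta(n-n')$. ∎

**Theorem 3.** For all $n,d,k\ge1$ and all $\sigma>\sigma_k$,
$$M(n,d,\sigma_kd,1)\le\sigma_knd+2n^{1+1/k}, \tag{7}$$
$$M(n,d,\sigma d,1)\le\sigma nd+2n\Big(1+\frac{8kn}{(\sigma-\sigma_k)d}\Big)^{1/k}. \tag{8}$$

*Proof.* For (7), apply Lemma 2 to singleton cells and use Theorem 2.

For (8), let $\rho=\lfloor(\sigma-\sigma_k)d/(8k)\rfloor$. In each connected component, choose a maximal set of nodes at pairwise distance greater than $2\rho$. Assigning every state to a nearest chosen node gives cells of diameter at most $4\rho$.

If a component has two or more chosen nodes, their balls of radius $\rho$ are disjoint and contain at least $\rho+1$ nodes each. So each component has at most $1+n/(\rho+1)$ cells. Apply Lemma 2 in each component, and then Theorem 2 with $D=\sigma_kd+8k\rho\le\sigma d$. ∎

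## IV. A LOWER BOUND FROM LOCALIZATION

The plant in this section compresses many disturbances into a few long delay lines. Each disturbance must be cancelled when it leaves the lines, and the SLC leaves only one way to do so. The controller must therefore remember the uncompressed disturbances.

### A. A Plant Built from a Matrix

Let $H\in\{0,\pm1\}^{h\times m}$ have $\ell$ nonzero entries and no zero column. Two columns are adjacent if their supports meet. Let $\operatorname{hop}(e,e')$ be the distance between columns in this adjacency graph.

**Definition 3.** The matrix $H$ is *$k$-independent* if, for each column $e$, the columns $e'$ with $\operatorname{hop}(e,e')\le k-1$ are linearly independent.

Fix integers $d,T\ge1$. The network has a node for each column $e$ and a node, called a *hub*, for each row $a$. If $H(a,e)\ne0$, a path of $d$ edges joins $e$ to $a$. A pendant path of $d$ edges also leaves each $e$; its end is the *tip* of $e$. These paths are internally disjoint, so
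$$\operatorname{dist}(e,e')=2d\operatorname{hop}(e,e'),\qquad \operatorname{dist}(e,\text{tip of }e')=2d\operatorname{hop}(e,e')+d. \tag{9}$$

We omit the disturbances when describing the dynamics. Node $e$ holds an input $u_e$ and two states, with $s_e^+=0$ and $r_e^+=u_e$. We call the $s_e$ the *sources*.

A *line* along a path from $e$ is a chain of $d$ states, one at each later node, each copying its predecessor with one step of delay. The pendant path carries a line fed by $r_e$. The path to hub $a$ carries two lines, fed by $s_e$ and $r_e$, which end in states $s_{ae}$ and $r_{ae}$. Hub $a$ holds $T+1$ further states:
$$g_{a,1}^+=\sum_eH(a,e)s_{ae},\qquad g_{a,l+1}^+=g_{a,l}\ \ (1\le l<T),\qquad f_a^+=g_{a,T}+\sum_eH(a,e)r_{ae}.$$
The number of states is
$$n=2m+md+2\ell d+h(T+1)\le5\ell d+2hT. \tag{10}$$

Let $W$ have diagonal entries $1$ at the sources and $\epsilon$ elsewhere. Let $Q$ be diagonal, with entries $1$ at the $f_a$ and $\epsilon$ elsewhere. Let $R=\epsilon I$.

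For an achievable CLM, let $\mathbf U$ be the $m\times m$ block of $\mathbf\Phi_u$ formed by the source columns. The response of $f$ to the source disturbances is
$$z^{-(d+2)}H\,(z^{-T}I+\mathbf U). \tag{11}$$

**Lemma 3.** Let $H$ be $k$-independent, $c\ge1$ and $D\ge d$. Suppose that $D<(2k+1)d$ or that $T\le kd$. The plant is $d$-localizable, and for small enough $\epsilon>0$ every $(D,c)$-admissible controller has order at least $mT-n$.

*Proof.* Take $\mathbf U=-z^{-T}I$, and use zero input in all other columns. Since $A$ is nilpotent, (2) defines an FIR closed loop. Every signal moves outward along the paths from a single node $e$, by at most one edge per step. So this CLM is in $\mathcal S_d$. It makes (11) vanish, and hence $J_d=O(\epsilon)$.

Let $\lambda>0$ be the least singular value among the column submatrices in Definition 3. Choose $\epsilon$ so that $cJ_d<\lambda^2/T$.

Now take any admissible controller. We claim that
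$$U[\tau](e',e)=0\quad\text{if }\operatorname{hop}(e,e')\ge k\text{ and }\tau\le2T-1. \tag{12}$$
If $D<(2k+1)d$, this follows from (9), because the tip of $e'$ carries a delayed copy of $u_{e'}$. If $T\le kd$, it follows from the delay constraint, because $\tau<2kd\le\operatorname{dist}(e,e')$.

Put $E[\tau]=U[\tau]+\mathbb 1_{\tau=T}I$. By (11), (12) and $k$-independence,
$$\lambda^2\sum_{\tau=1}^{2T-1}\|E[\tau]\|_F^2\le\sum_{\tau=1}^{2T-1}\|HE[\tau]\|_F^2\le cJ_d<\frac{\lambda^2}T .$$
The block Hankel matrix $\big[U[i+j-1]\big]_{i,j=1}^T$ is the negative of a permutation matrix plus $\big[E[i+j-1]\big]_{i,j=1}^T$. Each $E[\tau]$ occurs at most $T$ times, so the second term has Frobenius norm below one. The Hankel matrix therefore has rank $mT$. This rank is at most $\deg\mathbf\Phi$, and Lemma 1 completes the proof. ∎

### B. Products of Parity Checks

Index the columns of $H$ by the points of $\{1,\dots,q\}^k$ and the rows by the axis-parallel lines of this cube. Let $H(a,e)=1$ if $e$ lies on $a$, and $0$ otherwise. Then $m=q^k$, $h=kq^{k-1}$ and $\ell=kq^k$, and hop distance is Hamming distance.

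This matrix is $k$-independent. To see this, suppose $Hv=0$ and $v$ vanishes at all points at Hamming distance $k$ from $e$. A point $e'$ at distance $j<k$ agrees with $e$ in some coordinate. The other points of the axis-parallel line through $e'$ in that direction are at distance $j+1$. The entries of $v$ on this line sum to zero, so downward induction on $j$ gives $v=0$.

**Theorem 4.** For all $k\ge1$, $c\ge1$ and $d\le D<(2k+1)d$,
$$M(n,d,D,c)\ge\frac n{196k}\Big(\frac nd\Big)^{1/k}-n. \tag{13}$$

*Proof.* If $n<7kd$, the right side is negative. Otherwise put $q=\lfloor(n/(7kd))^{1/k}\rfloor$ and $T=qd$. Since $(7k)^{1/k}\le7$, we have $q\ge\frac1{14}(n/d)^{1/k}$.

By (10), one copy of the matrix above uses at most $7kdq^k$ states. Take the direct sum of $\lfloor n/(7kdq^k)\rfloor$ copies. It is $k$-independent, it uses at most $n$ states, and it has $mT\ge nq/(14k)$. Apply Lemma 3. ∎

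For fixed $k$ and $d$, every neighborhood $\mathcal N^d(i)$ in these plants has $O(q)$ states, while the controller needs $\Omega(q)$ states per plant state. So the proportionality between memory and neighborhood size in [3], [4] cannot be removed in general by any constant stretch or cost factor.

**Remark** (Bounded subsystems). Fix $k$ and $1\le\sigma<2k+1$. There is a constant $C$ such that, for $d\ge C\log n$ and $D=\sigma d$, (13) holds with a smaller constant on networks with degree at most $\max\{4,k+1\}$ and at most six states per node.

To see this, build the plant with path length $d_0=\lfloor\sigma d/(2k+1)\rfloor+1$ and $T=qd_0$. Replace each hub by a complete binary tree of depth $\lceil\log_2q\rceil$, and let its $q$ paths end at distinct leaves. Two states per tree node add the $s$-signals and the $r$-signals toward the root, which holds $f_a$. Attach to the root a second balanced binary tree with $\lfloor T/2\rfloor$ edges. Place $g_{a,1},\dots,g_{a,T}$ at the successive positions of a closed depth-first walk of that tree.

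The number of states grows by a constant factor, and (11) gains only a common delay. The distances in (9) do not decrease, so (12) holds because $\sigma d<(2k+1)d_0$. The FIR loop in Lemma 3 now has radius $d_0+O(\log n)$, which is at most $d$ if $C$ is large. The rest of the proof is unchanged.

## V. LOWER BOUNDS FROM COMMUNICATION DELAY

The term $n(D-2)$ in (5) comes from waiting for the delays to expire. In this section the competitor may use any radius, and we show that the delays still force memory.

### A. General Networks

Let $H$ be the signed vertex-edge incidence matrix of a graph of girth at least $2k$, with $k\ge2$. Fix an edge $e$ and grow a breadth-first tree, containing $e$, from its two endpoints. Every edge within $k-1$ hops of $e$ has an endpoint at depth at most $k-2$. If such an edge were not in the tree, it would close a cycle of length at most $(k-2)+(k-1)+2=2k-1$. These edges therefore form a forest, and $H$ is $k$-independent.

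A standard greedy argument, in the spirit of [13], supplies the graph. On $h\ge k^{2k}$ vertices, take an edge-maximal graph with degree at most $k$ and girth at least $2k$. Any two vertices of degree below $k$ are within distance $2k-2$, since otherwise they could be joined. So there are at most $k^{2k-1}\le h/2$ such vertices, and the number of edges satisfies $hk/4\le m\le hk/2$.

**Theorem 5.** If $k\ge2$ and $n\ge7dk^{2k+1}$, then for every $c\ge1$,
$$M(n,d,\infty,c)\ge\frac{nk}{56}-n .$$

*Proof.* Take $h=\lfloor n/(7kd)\rfloor\ge k^{2k}$ and $T=kd$. Since $\ell=2m\le hk$, (10) gives at most $7hkd\le n$ states. Also $mT\ge hk^2d/4\ge nk/56$. Apply the case $T\le kd$ of Lemma 3. ∎

### B. Chains and Lattices

On a chain we use a different mechanism. Disturbances travel at half speed toward a target. A more distant disturbance leaves enough time to reach a more distant and much cheaper actuator.

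Let $d\ge3$ and $m=\lfloor d/3\rfloor$. A *segment* occupies the chain nodes $-2m,\dots,m$:

- Node $-l$, for $1\le l\le2m$, holds states $a_{2l}$ and $a_{2l-1}$.
- Node $j$, for $1\le j\le m$, holds a state $b_j$ and an input $u_j$.
- Node $0$ holds a state $f$.

With $a_{4m+1}=b_{m+1}=0$ and disturbances omitted, the dynamics are
$$a_l^+=a_{l+1},\qquad b_j^+=b_{j+1}+u_j,\qquad f^+=a_1+b_1 .$$
For $1\le i\le m$, *source* $i$ is the state $a_{4i}$. It sits at node $-2i$, at distance $2i+j$ from $u_j$. In the column of source $i$ of any achievable CLM, the kernels satisfy
$$f[\theta+1]=\mathbb 1_{\theta=4i}+\sum_{j'=1}^mu_{j'}[\theta-j'], \tag{14}$$
where kernels with nonpositive index are zero.

Now let the network be the Cartesian product of a path with $L\ge2d+1$ nodes and any graph. Chains and rectangular lattices are of this form. Let $N$ be its number of nodes.

In each copy of the path, place $\lfloor L/(6m+1)\rfloor$ segments at the same positions, with $3m$ idle nodes after each. Every node outside a segment holds one state driven only by noise. The total number $p$ of segments is at least $N/(14m)$. Source $i$ of one segment is at distance greater than $2i+j$ from input $j$ of any other segment.

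All weights are diagonal. Put $\Gamma=\sqrt{c(pm+1)}$ and $\epsilon=1/(2m^2\Gamma)$. Source $i$ has variance $\epsilon^{-2i}$, input $u_j$ has weight $\epsilon^{2j}$, and $f$ has weight $1$. All other variances and state weights equal a small number $\beta>0$.

**Theorem 6.** Let $c\ge1$ and $d\ge3$. On every such network, this plant is $d$-localizable and has at most two states per node. For small enough $\beta$, every $(\infty,c)$-admissible controller has order at least
$$\frac{N\lfloor d/3\rfloor}{10}-2N. \tag{15}$$

*Proof.* In the column of source $i$, set $u_i[3i]=-1$ and use no other input. Use zero input in all other columns. The resulting FIR closed loop lies in $\mathcal S_d$, since $u_i$ is at distance $3i\le d$ from its source and all open-loop responses have radius at most $2m$. By (14), $f$ does not respond to the sources. Each source incurs input cost $1$, so $J_d\le pm+O(\beta)$. Choose $\beta$ so that $J_d\le pm+1$.

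An admissible controller then has $J\le\Gamma^2$. In the column of source $i$, this gives
$$|u_j[\tau]|\le\Gamma\epsilon^{i-j},\qquad |f[\tau]|\le\Gamma\epsilon^{i}\qquad\text{for all }\tau .$$
Apply (14) with $\theta=2i+2j$. The terms with $j'>j$ vanish by the delay constraint, because $\theta-j'<2i+j'$. The left side and each term with $j'<j$ have magnitude at most $\Gamma\epsilon^{i-j+1}$. Hence
$$\big|\epsilon^{j-i}u_j[2i+j]+\mathbb 1_{i=j}\big|\le m\Gamma\epsilon=\frac1{2m}. \tag{16}$$
For one segment, let $\Lambda(j,i)$ be the value $u_j[2i+j]$ in the column of source $i$. By (16), $\Lambda$ is diagonally similar to a matrix within $1/2$ of $-I$ in Frobenius norm. So $\Lambda$ is invertible.

Let $\mathbf U$ be the square block of $\mathbf\Phi_u$ formed by all source columns. Multiply the row of each input $j$ by $z^j$ and the column of each source $i$ by $z^{2i}$. By the delay constraint, the result is proper and its entries between different segments vanish at infinity. Its value at infinity is block diagonal, with the invertible blocks $\Lambda$.

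It follows that $\det\mathbf U$ is nonzero and has relative degree
$$p\sum_{i=1}^m3i\ge\frac{3pm^2}2\ge\frac{Nm}{10}.$$
For any realization of $\mathbf U$ with state matrix $F$, the product $\det\mathbf U(z)\det(zI-F)$ is a polynomial, by the Schur complement formula. So $\deg\mathbf\Phi\ge Nm/10$. Lemma 1 and $n\le2N$ give (15). ∎

The optimal cost under the delay constraints alone is at most $J_d$. Taking $d$ proportional to $N$ thus also shows that, on a chain, approximating the delay-constrained optimum within any prescribed factor can require $\Omega(N^2)$ controller states.

## VI. THE RESULTING TRADE-OFF

### A. State Feedback

The preceding bounds combine as follows. None of the implied constants depends on $c\ge1$.

**Theorem 7.**

(a) Fix $k\ge1$ and $\sigma\ge1$. As $n\to\infty$, uniformly over $1\le d\le n/6$, the quantity $M(n,d,\sigma d,c)$ is
$$O\big(nd+n(n/d)^{1/k}\big)\ \text{ if }\sigma>\sigma_k,\qquad \Omega\big(nd+n(n/d)^{1/k}\big)\ \text{ if }\sigma<2k+1 .$$
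In particular,
$$M(n,d,\sigma d,c)=\begin{cases}\Theta\big(nd+n^2/d\big),&1<\sigma<3,\\[2pt] \Theta\big(nd+n\sqrt{n/d}\big),&3<\sigma<5.\end{cases}$$
For fixed $d$, the upper bound also holds at $\sigma=\sigma_k$.

(b) For fixed $d$, $\;M(n,d,\infty,c)=\Theta(n\log n/\log\log n)$.

(c) Fix $\delta\ge1$, $n_0\ge2$ and $1<\sigma\le\infty$. Consider $d$-localizable plants with at most $n_0$ states per node, on a $\delta$-dimensional rectangular lattice with $N$ nodes and at least $2d+1$ nodes along each side. As $d\to\infty$, the least order of a $(\sigma d,c)$-admissible controller is $\Theta(Nd)$ in the worst case.

*Proof.* (a) The upper bounds are (8) and (7). For the lower bound, take the larger of (13) and (15), the latter on a chain with $\lfloor n/2\rfloor$ nodes when $d\ge3$. The subtracted terms are negligible, because $d+(n/d)^{1/k}\ge n^{1/(k+1)}$.

(b) Use (7) with $k=\lceil2\log n/\log\log n\rceil$, for which $n^{1/k}\le\sqrt{\log n}$. For the lower bound, Theorem 5 applies with $k=\lfloor\log n/(3\log\log n)\rfloor$ once $n$ is large.

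(c) Theorem 6 gives the lower bound. For the upper bound we may assume $\sigma\le2$. Put $\rho=1+\lfloor(\sigma-1)d/(2\delta)\rfloor$, and split each side into intervals of between $\rho$ and $2\rho-1$ nodes. The resulting boxes have diameter at most $2\delta(\rho-1)\le(\sigma-1)d$. Enlarging a box by $d$ multiplies its number of nodes by at most $(1+2d/\rho)^\delta$. Theorem 2, with the boxes as groups, gives order at most
$$n_0N\Big(\sigma d+\big(1+4\delta/(\sigma-1)\big)^\delta\Big).\qquad∎$$

On lattices, then, any fixed stretch above one reduces the memory per subsystem from the $\Theta(d^{\delta+1})$ of [4] to $O(d)$ at no cost, and no LTI design improves this order in the worst case.

On general networks with fixed $d$ and $\sigma$, part (a) places the exponent of $n$ between
$$1+\frac1{\lfloor(\sigma+1)/2\rfloor}\qquad\text{and}\qquad1+\frac1{\lfloor(\sigma+5)/4\rfloor}.$$
The first case left open is $5\le\sigma<7$, where it lies between $4/3$ and $3/2$.

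### B. Structured Kalman Filters

The structured Kalman filter problem of [4] is the transpose of the state-feedback problem, with $(A^{\mathsf T},C^{\mathsf T})$ in place of $(A,B)$. Transposition preserves the SLCs, the $\mathcal H_2$ norm and the McMillan degree. By Lemma 1, Theorem 7 therefore also gives the worst-case McMillan degree of the map from process and measurement noise to estimation error. In our examples each input acts only at its own node, so the dual plants have block-diagonal $C$, as in [4].
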